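\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{On the likelihood ratio test of independence\\ in M\"obius circular regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the M\"obius circular-circular regression model fits when the covariate is irrelevant. The maximum likelihood curve turns out to be almost constant, except for one spurious full turn carried by about $\log n$ observations. The likelihood ratio statistic for independence therefore has no chi-squared limit. We prove that, after subtraction of $2\log n-2\log\log n$, it has a Gumbel limit. This limit is free of the covariate density and involves the errors only through their Fisher information. Consequently, AIC selects the spurious regression with probability tending to one, while BIC does so with probability of exact order $1/\log n$. We also find the sharp detection boundary and show that the correctly calibrated test is asymptotically maximin on it. The results cover wrapped Cauchy, von Mises and wrapped normal errors.
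\end{abstract}

\section{Introduction}\label{sec:intro}

One angle is often used to predict another, for instance the wind direction at a site from that at a nearby station, or the peak time of a gene in one tissue from that in another. A standard parametric model for this purpose is
\begin{equation}\label{model}
Y_j=\beta_0\frac{x_j+\beta_1}{1+\overline{\beta_1}x_j}\,\varepsilon_j,\qquad j=1,\dots,n,
\end{equation}
where $x_j$, $Y_j$, $\varepsilon_j$ and $\beta_0=e^{i\theta_0}$ lie on the unit circle and $\beta_1=re^{i\theta_1}\in\mathbb C$. The errors are i.i.d.\ with $\E\varepsilon_j=\delta\in(0,1)$. They are von Mises in \cite{DM}, which uses a different parametrization, and wrapped Cauchy in \cite{KSS}. A goodness-of-fit test for the error law was developed in \cite{HKMV}, assuming that the estimator of $(\theta_0,\theta_1,r)$ is asymptotically linear.

The regression curve winds once around the circle if $r<1$, and once in the opposite direction if $r>1$. Between these two regimes it collapses to the constant $\beta_0\beta_1$. Hence the response is independent of the covariate exactly when
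\begin{equation}\label{H0}
H_0:\ r=1
\end{equation}
holds. The likelihood ratio test of \eqref{H0} goes back to \cite{KSS}. The model has four parameters and the null model has two, so the usual count of parameters suggests a $\chi^2_2$ limit.

The aim of this paper is to determine what the estimator and the test really do under and near \eqref{H0}. We show that the statistic diverges, and we find its limit law with all constants. We also describe the fitted curve and prove that the recalibrated test has the best possible guaranteed power.

Divergence of likelihood ratios under loss of identifiability is known for mixtures \cite{Har} and for neural networks, where \cite{Fuk} gives bounds of order $\log n$. The general theory for parameters present only under the alternative, recently extended in \cite{EHBA}, leads to finite limits and so cannot cover \eqref{H0}. The closest work we know is \cite{ALF}, which tests for a constant M\"obius phase with a real-valued response. It notes that Wilks' theorem is not applicable and that spike-like fits occur, and it proceeds by regularization and the bootstrap. Nonparametric no-effect tests for circular regression are given in \cite{AAC}. To our knowledge, neither the rate nor the limit law of the likelihood ratio has been found for \eqref{H0}.

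Our proof treats the likelihood as a scan over the location and width of a local signal; see \cite{SW} for such scans in Gaussian noise. Changing measure to a local alternative is the method of \cite{SY,NSY}. Counting peaks by the area they occupy is the idea of Poisson clumping \cite{Ald}, and a related approximation to the density of false alarms in Gaussian noise appears in \cite{MLB}. Here the relevant deviations lie outside the range of Gaussian approximation, and the signal has long tails. We use the fact that, in two dimensions, the area between two level curves of a quadratic peak does not depend on its height. This reduces the count of peaks to a one-dimensional local limit theorem.

Section \ref{sec:stat} defines the statistic. Section \ref{sec:null} gives its null distribution and the behaviour of the estimator, and Section \ref{sec:power} treats power. The assumptions are listed in Appendix \ref{app:ass}, and the proofs are in Appendices \ref{app:1}--\ref{app:3}.

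\section{Test statistic}\label{sec:stat}

Write $x_j=e^{iX_j}$ and $Y_j=e^{i\Theta_j}$, with angles in $\T=\mathbb R/2\pi\mathbb Z$. For $s\in\T$, let $|s|$ be its distance from $0$. The $X_j$ have density $g$, and the angular errors have density $f_\delta$. In the wrapped Cauchy case, $f_\delta(\theta)=(1-\delta^2)/(2\pi|e^{i\theta}-\delta|^2)$. We use the parameters
\[
\mu=\theta_0+\theta_1,\qquad t=\theta_1+\pi,\qquad h=2\,\frac{1-r}{1+r}\in(-2,2],\qquad a=(t,h).
\]
The regression curve at the angle $x$ is then $e^{i\mu}m_a(x)$, where, with $s=x-t$,
\begin{equation}\label{curve}
m_a(x)=e^{i\phi_a(x)}=\frac{r-e^{is}}{1-re^{is}}=\frac{\overline\zeta}{\zeta},\qquad \zeta=2\sin\frac s2+ih\cos\frac s2 .
\end{equation}
For $h=0$ we set $m_a\equiv1$ and write $a=0$. For small $h\ne0$, the curve makes a full turn at the location $t$, over a distance of order $|h|$. Its limiting shape is
\[
\lim_{h\to0}\phi_a(t+hy)=\psi(y)=-2\arg(y+i)\pmod{2\pi}.
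\]
The log-likelihood and the likelihood ratio statistic are
\[
\LL(\mu,\delta,a)=\sum_{j=1}^n\log f_\delta\big(\Theta_j-\mu-\phi_a(X_j)\big),\qquad
\Lambda_n=2\Big(\sup_{\mu,\delta,a}\LL(\mu,\delta,a)-\sup_{\mu,\delta}\LL(\mu,\delta,0)\Big).
\]
The suprema are over all $\mu$, all $\delta\in[0,1)$ and all $a$, without trimming.

Three positive constants enter the results. With $\xi(\theta,\phi)=\log f_\delta(\theta)-\log f_\delta(\theta+\phi)$ and $k(\phi)=\int_\T\xi(\theta,\phi)f_\delta(\theta)\,d\theta$, they are
\[
\I=\I(\delta)=\int_\T\frac{f_\delta'(\theta)^2}{f_\delta(\theta)}\,d\theta,\qquad
K=\int_{\mathbb R}k(\psi(y))\,dy,\qquad
V=\int_{\mathbb R}\int_\T\xi(\theta,\psi(y))^2f_\delta(\theta)\,d\theta\,dy .
\]
For wrapped Cauchy errors, the Poisson integral formula gives $k(\phi)=\log\big(|1-\delta^2e^{i\phi}|^2/(1-\delta^2)^2\big)$. Since $|1-e^{i\psi(y)}|^2=4/(1+y^2)$, we get
\[
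\I=\frac{2\delta^2}{(1-\delta^2)^2},\qquad K=\frac{4\pi\delta^2}{1-\delta^2}.
\]
For von Mises errors with concentration $\kappa$ we have $\I=\kappa\delta$ and $K=2\pi\kappa\delta$.

\section{Asymptotic properties}\label{sec:null}

From now on, Assumptions A, B and C of Appendix \ref{app:ass} are in force, and the true value $\delta\in(0,1)$ is fixed. Let $\mathcal G$ be a Gumbel variable, so that $P(\mathcal G\le x)=\exp(-e^{-x})$, and put
\[
c_n=\log n-\log\log n+\log(2\I).
\]

\begin{theorem}\label{thm1}
Under $H_0$,
\[
\tfrac12\Lambda_n-c_n\stackrel{d}{\longrightarrow}\mathcal G .
\]
More precisely, for every sequence $u_n=\log n+O(\log\log n)$,
\begin{equation}\label{tail}
P(\Lambda_n>2u_n)\sim1-e^{-\lambda_n},\qquad \lambda_n=\frac{2\I\,n\,e^{-u_n}}{\log n}.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app:1}. An information criterion with penalty $p_n$ per parameter prefers the regression model when $\Lambda_n>2p_n$. Theorem \ref{thm1} thus has the following immediate consequence.

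\begin{corollary}
Under $H_0$, the probability of preferring the regression model tends to zero if and only if $p_n-\log n+\log\log n\to\infty$. It tends to one for AIC, and so does the size of any test with a fixed critical value. For BIC, where $p_n=\log n$, it is asymptotic to $2\I/\log n$.
\end{corollary}

Thus BIC is consistent under $H_0$ only because of the sign of the second-order term in $c_n$. The next result, proved in Appendix \ref{app:2}, describes the fitted curve.

\begin{theorem}\label{thm2}
Under $H_0$, a maximum likelihood estimator exists with probability tending to one. Any such estimator satisfies
\[
\frac{K\,n\,g(\widehat t\,)\,|1-\widehat r|}{\log n}\stackrel{P}{\longrightarrow}1,\qquad
\Big(\tfrac12\Lambda_n-c_n,\ \widehat t,\ \sgn(1-\widehat r)\Big)\stackrel{d}{\longrightarrow}(\mathcal G,X,\Sigma),
\]
where $\mathcal G$, $X$ and $\Sigma$ are independent, $X$ has density $g$, and $\Sigma$ is uniform on $\{-1,1\}$.
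\end{theorem}

The spurious turn is therefore located like a randomly drawn covariate, and its direction is decided by a fair coin. The estimator $\widehat r$ converges at the rate $\log n/n$, but it avoids a neighbourhood of the true value whose width is of the same order.

\section{Power properties}\label{sec:power}

Let $\widetilde\delta=|n^{-1}\sum_jY_j|$ and $x_\alpha=-\log(-\log(1-\alpha))$, where $0<\alpha<1$. By Theorem \ref{thm1}, the test $\varphi_n^*$ that rejects $H_0$ when
\begin{equation}\label{test}
\tfrac12\Lambda_n>\log\frac{2\I(\widetilde\delta)\,n}{\log n}+x_\alpha
\end{equation}
has asymptotic level $\alpha$. For wrapped Cauchy errors with $\widetilde\delta=0.5$, $n=100$ and $\alpha=0.05$, it rejects when $\Lambda_n>13.2$, whereas the $\chi_2^2$ critical value is $5.99$.

By rotation invariance we may take the true $\mu$ to be $0$. Let $P_a$ and $\E_a$ refer to the sample with parameters $(0,\delta,a)$. The Kullback--Leibler divergence of $P_a$ from $P_0$ is
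\[
D(a)=n\,\E\,k(\phi_a(X_1)),
\]
and $D(a)\sim Kng(t)|1-r|$ as $r\to1$. For $z\in\mathbb R$, define
\[
\mathcal K_n(z)=\big\{a:\ D(a)\ge\log n+z\sqrt{\log n}\big\},\qquad
\Pi(z)=\alpha+(1-\alpha)\,\Phi\big(z\sqrt{K/V}\big),
\]
where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm3}
For every $z\in\mathbb R$,
\[
\lim_{n\to\infty}\ \inf_{a\in\mathcal K_n(z)}\E_a\varphi_n^*=\Pi(z).
\]
Moreover, any tests $\varphi_n$ with $\limsup\E_0\varphi_n\le\alpha$ satisfy $\limsup\inf_{a\in\mathcal K_n(z)}\E_a\varphi_n\le\Pi(z)$, even if they use the true $\mu$, $\delta$ and $g$.
\end{theorem}

The proof is given in Appendix \ref{app:3}. The detection boundary is thus $|1-r|=\log n/(Kng(t))$, and the likelihood ratio test is asymptotically maximin throughout the transition window. Power functions of this form, and the truncated second moment argument behind the upper bound, are familiar from Gaussian sequence models \cite{IS}.

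\begin{remark}
Our results are asymptotic, and convergence may be slow. For small samples one can calibrate $\Lambda_n$ by permuting the responses, which is exact under $H_0$. Assumption A excludes covariates confined to a fixed grid, such as wind directions rounded to ten degrees. The case of uniform errors, $\delta=0$, is not covered either.
\end{remark}

\appendix

\section{Assumptions}\label{app:ass}

\textbf{Assumption A.} The angles $X_j$ are i.i.d., independent of the errors, and have a continuous positive density $g$ on $\T$.

\medskip\noindent
\textbf{Assumption B.} The function $(\delta,\theta)\mapsto f_\delta(\theta)$ is positive and of class $C^3$ on $[0,1)\times\T$, and $\int_\T e^{i\theta}f_\delta(\theta)\,d\theta=\delta$.

\medskip\noindent
\textbf{Assumption C.} For every $\eta\in(0,\pi)$, we have $\max_\theta f_\delta(\theta)\cdot\big(\max_{|\theta|\ge\eta}f_\delta(\theta)\big)^3\to0$ as $\delta\to1$.

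\medskip\noindent
Assumptions B and C hold for the wrapped Cauchy, von Mises and wrapped normal families, parametrized by their mean resultant length. For the first, the product in Assumption C is $O((1-\delta)^2)$. For the other two, it is exponentially small in the concentration.

\section{Proof of Theorem \ref{thm1}}\label{app:1}

We first remove the nuisance parameters and show that only $|h|\asymp\log n/n$ matters. We then find the probability of a high peak of the likelihood over a short arc. Finally, we combine the arcs by a Poisson approximation.

Write $L=\log n$, $f=f_\delta$ and $X=X_1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is always large. A sequence is \emph{negligible} if it is $O(L^{-p})$ for every $p$. Put
\[
q_a(x,\theta)=\log\frac{f(\theta-\phi_a(x))}{f(\theta)},\qquad
\ell(a)=\sum_{j=1}^nq_a(X_j,\Theta_j)=\log\frac{dP_a}{dP_0},\qquad
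\rho_a(x)=\frac{|h|}{|h|+|x-t|},
\]
with $\rho_0=0$. In \eqref{curve} we have $\max(|h|,2|\sin(s/2)|)\le|\zeta|\le2$ and $|m_a-1|=2|h\cos(s/2)|/|\zeta|$. Since $\phi_a=-2\arg\zeta$, it follows that for $h\neq0$ and derivatives in $a$ of order $p=1,2,3$,
\begin{equation}\label{basic}
|\phi_a|+|q_a|\le C\rho_a,\qquad |\partial^p\phi_a|+|\partial^pq_a|\le C(\rho_a/|h|)^p,\qquad \E\rho_a(X)^2\le C|h| .
\end{equation}
The divergence between $f$ and its rotation by $\phi$, in either order, is $O(|\phi|^2)$. Hence
\begin{equation}\label{means}
|\E_0(q_a\mid X)|+|\E_a(q_a\mid X)|\le C\rho_a(X)^2 .
\end{equation}

Let $\mathcal D$ be the event that no arc of length $L/n$ contains more than $C_0L$ covariates. For large $C_0$, Chernoff's bound gives $P(\mathcal D^c)=O(n^{-2})$. Summing over consecutive arcs shows that on $\mathcal D$, for each fixed $B$,
\begin{equation}\label{sums}
\sum_j\rho_a(X_j)\le CL^2,\qquad \sum_j\rho_a(X_j)^2\le CL\qquad\text{for all } |h|\le BL/n .
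\end{equation}

For $h>0$ we have the Fourier expansion
\begin{equation}\label{fourier}
m_a(x)=r-(1-r^2)\sum_{l\ge1}r^{l-1}e^{il(x-t)},
\end{equation}
and $m_{(t,-h)}=\overline{m_{(t,h)}}$. Since $g$ is bounded below, Parseval's identity gives
\begin{equation}\label{var}
\inf_{w\in\mathbb C}\E|m_a(X)-w|^2\ge c|h| .
\end{equation}

For $v=(\mu,\delta',a')$, put $\Delta_a(v)^2=\E|\delta'e^{i\mu}m_{a'}(X)-\delta m_a(X)|^2$. The first trigonometric moments of two densities $p_1,p_2$ differ by at most $2\|\sqrt{p_1}-\sqrt{p_2}\|_2$. Applying this conditionally on $X$ gives
\begin{equation}\label{hell}
\E_a\exp\big\{\tfrac12(\LL(v)-\LL(0,\delta,a))\big\}\le\exp\{-n\Delta_a(v)^2/8\}.
\end{equation}

\subsection{Reduction to a scan}

The first lemma is a covering argument of the type used in \cite{WS}.

\begin{lemma}\label{lem:global}
There are $\bar\delta\in(\delta,1)$ and $C$ such that, with $P_a$-probability $1-O(1/n)$ uniformly in $a$, the following holds for all $v=(\mu,\delta',a')$. If $\delta'>\bar\delta$, then $\LL(v)\le\LL(0,\delta,0)-n$. If $\delta'\le\bar\delta$, then
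\[
\LL(v)-\LL(0,\delta,a)\le CL-n\Delta_a(v)^2/4 .
\]
\end{lemma}

\begin{proof}
With probability $1-O(1/n)$, any two covariates are at least $n^{-3}$ apart. Assume this. Take a grid of mesh $n^{-6}$ in the part of the parameter space where $|h'|\ge n^{-4}$ or $h'=0$. It has $O(n^{24})$ points. By \eqref{basic}, every regression curve is within $O(1/n)$ of a grid curve, both in $L^2(g)$ and at all the $X_j$ except at most one. For $|h'|<n^{-4}$ this is achieved by a grid point with $h'=0$.

Choose $\eta$ with $4\eta\max f\le1/8$. For a fixed curve, each residual lies in $[-2\eta,2\eta]$ with probability at most $1/8$. By Hoeffding's inequality, outside an event of exponentially small probability, no grid curve has more than $n/5$ such residuals. Then no curve at all has more than $n/4$ residuals in $[-\eta,\eta]$, and so
\[
\LL(v)\le\frac n4\log\Big(\max f_{\delta'}\cdot\big(\max_{|\theta|\ge\eta}f_{\delta'}\big)^3\Big).
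\]
Since $\LL(0,\delta,0)\ge n\log\min f$, Assumption C gives the first claim.

By \eqref{hell} and Markov's inequality, the second claim with $C=60$ fails at a given $v$ with probability at most $n^{-30}$. It therefore holds on the whole grid with probability $1-O(n^{-6})$. For $\delta'\le\bar\delta$, passing to the approximating grid point changes $\LL(v)$ and $n\Delta_a(v)^2$ by $O(1)$.
\end{proof}

The mixed second derivatives of $\log f_{\delta'}(\theta)$ are bounded for $\delta'\le\bar\delta$. Hence \eqref{basic} and \eqref{sums} show that on $\mathcal D$, if $|\mu|+|\delta'-\delta|\le C\sqrt{L/n}$ and $|h|\le BL/n$, then
\begin{equation}\label{cross}
\LL(\mu,\delta',a)=\LL(\mu,\delta',0)+\ell(a)+O(n^{-1/2}L^{5/2}).
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $B$ be large enough and $b>0$ small enough. With $P_0$-probability $1-O(1/n)$,
\[
\Big|\tfrac12\Lambda_n-\sup_{|h|\le BL/n}\ell(a)\Big|\le n^{-1/3},\qquad \sup_{|h|\le bL/n}\ell(a)\le\tfrac23L,
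\]
and every maximizer of $\LL$ satisfies $|\widehat h|\le BL/n$ and $\ell(\widehat a)\ge\frac12\Lambda_n-n^{-1/3}$.
\end{lemma}

\begin{proof}
Suppose that $\LL(v)\ge\LL(0,\delta,0)$. Lemma \ref{lem:global} gives $\Delta_0(v)^2\le CL/n$. Since $|\delta'-\delta|\le\Delta_0(v)$, the value $\delta'$ is close to $\delta$, and \eqref{var} gives $|h'|\le CL/n$. Then $\E|m_{a'}(X)-1|^2\le CL/n$ by \eqref{basic}, so $|\mu|\le C\sqrt{L/n}$. Both suprema in $\Lambda_n$ can thus be taken over the product set on which \eqref{cross} holds. This proves the first inequality and the statement on maximizers.

By \eqref{basic} and \eqref{means}, $\E_0e^{60q_a}\le1+C|h|$. For $|h|\le bL/n$ it follows that $P_0(\ell(a)>L/2)\le n^{-30+Cb}$. Taking $b$ small and using the grid from the preceding proof gives the second inequality.
\end{proof}

\subsection{The likelihood under a local alternative}

Let $\mathcal A=\{a:bL/n\le|h|\le BL/n\}$, where $0<b<B$ are now arbitrary constants. Put
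\[
\gamma=\sqrt L/n,\qquad \sigma^2(a)=\Var_a\ell(a),\qquad J_a=-\E_a\nabla^2\ell(a).
\]
Note that $D(a)=\E_a\ell(a)$.

\begin{lemma}\label{lem:moments}
Uniformly in $a,a'\in\mathcal A$,
\begin{gather}
D(a)\sim Kng(t)|h|,\qquad \frac{\partial D}{\partial|h|}\sim Kng(t),\qquad \sigma^2(a)\sim Vng(t)|h|,\label{mom}\\
J_a=\frac{2\pi\I ng(t)}{|h|}\,(\mathrm{Id}+o(1)),\label{info}\\
n\,\E|m_a(X)-m_{a'}(X)|^2\ge c\min\big(L,\ |a-a'|^2/\gamma^2\big).\label{sep}
\end{gather}
\end{lemma}

\begin{proof}
Under $P_a$, the variable $q_a$ equals $\xi(\theta,\phi_a(X))$, where $\theta$ has density $f$ and is independent of $X$. Also,
\[
J_a=n\I\,\E\big[\nabla\phi_a\nabla\phi_a^{\top}\big],\qquad \partial_hD=n\,\E\big[k'(\phi_a)\partial_h\phi_a\big],\qquad \nabla\phi_a=-\frac{2}{|\zeta|^2}(h,\sin s)^\top .
\]
Substitute $x=t+hy$. As $h\to0$, we have $\phi_a\to\psi(y)$ and $h\nabla\phi_a\to-\psi'(y)(1,y)^\top$, where $\psi'(y)=2/(1+y^2)$. By \eqref{basic} and $|k'(\phi)|\le C|\phi|$, all rescaled integrands are at most $C/(1+y^2)$. Dominated convergence and the uniform continuity of $g$ now give \eqref{mom} and \eqref{info}, because
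\[
-\int y\,\psi'(y)k'(\psi(y))\,dy=K,\qquad \int\psi'(y)^2\,dy=\int y^2\psi'(y)^2\,dy=2\pi,\qquad\int y\,\psi'(y)^2\,dy=0 .
\]

For \eqref{sep} we may replace $g$ by the uniform density and, by conjugation, assume $h>0$. We keep only the positive frequencies in \eqref{fourier}. If $h'<0$, they contribute $1-r^2\ge cL/n$. If $h'>0$, put $p=\sqrt{(1-r^2)(1-r'^2)}$ and $d=|\beta_1-\beta_1'|$, so that $|1-\beta_1\overline{\beta_1'}|^2=p^2+d^2$. Summing the geometric series, the contribution is at least
\[
(1-r^2)+(1-r'^2)-\frac{2p^2}{\sqrt{p^2+d^2}}\ \ge\ 2p\Big(1-\frac{p}{\sqrt{p^2+d^2}}\Big)\ \ge\ \frac{p\,d^2}{p^2+d^2}.
\]
Since $p\asymp L/n$ and $d\asymp|a-a'|$, this proves \eqref{sep}.
\end{proof}

\begin{lemma}\label{lem:llt}
Fix $\eta>0$, and let $p_a$ be the normal density with mean $D(a)$ and variance $\sigma^2(a)$. Uniformly in $a\in\mathcal A$ and $w\in\mathbb R$,
\[
P_a(w<\ell(a)\le w+\eta)=\int_w^{w+\eta}p_a(y)\,dy+O(L^{-3/4}).
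\]
Moreover, $P_a(|\ell(a)-D(a)|>L^{3/5})$ is uniformly negligible.
\end{lemma}

\begin{proof}
The last claim follows from Bernstein's inequality. For the first, let $\chi(\tau)=\E_ae^{i\tau q_a}$. For fixed small $\phi$, the variable $\xi(\theta,\phi)$ is bounded by $C|\phi|$ and has variance $(\I+o(1))\phi^2$ as $\phi\to0$. Its characteristic function at $\tau$ therefore has modulus at most $1-c\tau^2\phi^2$, provided $(1+|\tau|)|\phi|$ is below a small constant.

Let $|\tau|\le L$ and let $C_1$ be large. The event $C_1\le|X-t|/((1+|\tau|)|h|)\le2C_1$ has probability at least $c|h|$. On it, the proviso holds and $|\phi_a(X)|\ge c/(1+|\tau|)$. Hence
\[
|\chi(\tau)|^n\le\exp\{-cL\min(\tau^2,1)\},\qquad|\tau|\le L .
\]
By \eqref{basic} and \eqref{means}, $(\log\chi)'''=O(|h|)$ on $[-1,1]$. Thus
\[
\chi(\tau)^n=e^{i\tau D-\tau^2\sigma^2/2}\big(1+O(L|\tau|^3)\big),\qquad|\tau|\le L^{-2/5}.
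\]
Together these give
\[
\int_{\mathbb R}\big|\chi(\tau)^n-e^{i\tau D-\tau^2\sigma^2/2}\big|\,e^{-\tau^2/(2L)}\,d\tau=O(1/L).
\]
Let $Z$ be an independent standard normal variable. By Fourier inversion, $\ell(a)+Z/\sqrt L$ has density $p_a+O(1/L)$, which is $O(L^{-1/2})$. Since $P(|Z|/\sqrt L>L^{-1/4})$ is negligible, removing $Z$ changes the probability of an interval by $O(L^{-3/4})$.
\end{proof}

\subsection{The maximum over a short arc}

Let $T$ be an arc with midpoint $t_T$, and put $G(T)=\int_Tg$. Let $S\subset\mathbb R\setminus\{0\}$ be a fixed finite union of compact intervals, none of which has $1$ or $-1$ as an endpoint. Let $N_S$ be the number of points in $S\cap\{-1,1\}$, and define
\[
W(T,S)=\{(t,h):\ t\in T,\ Kng(t_T)h/L\in S\}.
\]

\begin{lemma}\label{lem:arc}
Let $u=L+O(\log L)$. Uniformly over arcs $T$ of length between $L^4/n$ and $2L^5/n$,
\[
P_0\Big(\max_{W(T,S)}\ell>u\Big)=(N_S+o(1))\,\omega_T,\qquad \omega_T=\frac{\I\,n\,G(T)\,e^{-u}}{L}.
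\]
\end{lemma}

\begin{proof}
Put $W=W(T,S)$ and $R=L^{1/10}$. Let $W^+$ be obtained by enlarging $W$ by $2R\gamma$ in each coordinate. It lies in $\mathcal A$ for suitable $b,B$. Fix $\eta\in(0,1)$, and define
\begin{gather*}
\nu(da)=\I ng(t)\,|h|^{-1}\,dt\,dh,\\
H^-=\nu\{a\in W^+:u-\eta<\ell(a)\le u\},\qquad H^+=\nu\{a\in W:u<\ell(a)\le u+\eta\}.
\end{gather*}
Both variables are at most $\nu(W^+)=O(L^5)$.

\emph{Step 1: expected areas.} By Fubini's theorem and $dP_0=e^{-\ell(a)}dP_a$,
\[
\E_0H^+=e^{-u+O(\eta)}\int_WP_a(u<\ell(a)\le u+\eta)\,\nu(da).
\]
By Lemma \ref{lem:llt}, the region $|D(a)-u|>2L^{3/5}$ contributes a negligible amount to the integral. For fixed $t$, \eqref{mom} shows that the rest consists of $N_S$ intervals of values of $h$. On each of them $D$ runs monotonically through $[u-2L^{3/5},u+2L^{3/5}]$, with $|dh/h|\sim|dD|/L$ and $\sigma^2\sim VL/K$. By Lemma \ref{lem:llt}, the integral of $P_a(u<\ell(a)\le u+\eta)$ with respect to $D$ over this range is $\eta+o(1)+O(L^{3/5-3/4})$. The same argument applies to $H^-$, so
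\begin{equation}\label{area}
\E_0H^\pm=e^{O(\eta)}\,(\eta N_S+o(1))\,\omega_T .
\end{equation}

\emph{Step 2: high peaks are regular.} Take a grid of mesh $1/(nL^2)$ in $W^+$. It has $O(L^{10})$ points. On $\mathcal D$ we have $|\nabla\ell|\le CnL$ by \eqref{basic} and \eqref{sums}, so passing to the nearest grid point changes $\ell$ by $O(1/L)$. Call a grid point $a$ \emph{regular} if
\begin{itemize}
\item[(i)] $\gamma^2\|\nabla^2\ell(a)+J_a\|\le L^{-2/5}$;
\item[(ii)] $\ell(a')\le\ell(a)-2R$ at all grid points $a'$ with $|a'-a|\ge R\gamma/2$;
\item[(iii)] $\ell(a)\le u+R$.
\end{itemize}
Each entry of $\gamma^2\nabla^2\ell(a)$ is a sum of i.i.d.\ terms bounded by $C/L$, with total variance at most $C/L$. By Bernstein's inequality, (i) fails with $P_a$-probability at most $C\exp(-cL^{1/5})$. By \eqref{hell} and \eqref{sep}, (ii) fails with $P_a$-probability at most $CL^{10}\exp(R-cR^2)$. For any event $E$,
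\[
P_0(E\cap\{\ell(a)>u-1\})\le e^{1-u}P_a(E).
\]
Also, (iii) fails with $P_0$-probability at most $e^{-u-R}$. Let $\mathcal E$ be the event that $\mathcal D$ fails or that some grid point with $\ell(a)>u-1$ is not regular. Summing over the grid shows that $e^uP_0(\mathcal E)$ is negligible.

\emph{Step 3: the areas at a regular peak.} Suppose that $\max_W\ell>u$ and that $\mathcal E$ does not occur. The grid point $a$ nearest to a maximizer over $W$ is regular. Let $U\subset W^+$ be the closed disc of radius $R\gamma$ about $a$. By (ii) and (iii), $\ell\le u-R+1$ on $\partial U$ and on $W^+\setminus U$. Put
\[
Q(a')=\ell(a)+\nabla\ell(a)^\top(a'-a)-\tfrac12(a'-a)^\top J_a(a'-a).
\]
By \eqref{basic} and \eqref{sums}, $\gamma^3|\partial^3\ell|\le CL^{-1/2}$ on $U$. Taylor's formula and (i) give
\[
\sup_U|\ell-Q|\le C(R^2L^{-2/5}+R^3L^{-1/2})=:e_n=O(L^{-1/5}).
\]
In particular $\max_UQ>u-e_n$. The convex set $\{Q>u-2\}$ meets $U$ but not $\partial U$, so it lies in $U$.

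For $w<w'$, the area of $\{w<Q\le w'\}$ is at most $2\pi(w'-w)/\sqrt{\det J_a}$, with equality if $w'\le\max Q$. By \eqref{info}, the density of $\nu$ on $U$ is $(1+o(1))\sqrt{\det J_a}/(2\pi)$. Therefore
\begin{align*}
H^-&\ge\nu\{u-\eta+e_n<Q\le u-e_n\}\ge\eta-o(1),\\
H^+&\le\nu\{u-e_n<Q\le u+\eta+e_n\}\le\eta+o(1),
\end{align*}
with nonrandom $o(1)$ terms.

\emph{Step 4: conclusion.} If $\max_W\ell\le u$, then $H^+=0$. Also $L^5P_0(\mathcal E)=o(\omega_T)$. Taking expectations in Step 3, we obtain
\[
\frac{\E_0H^+}{\eta+o(1)}-o(\omega_T)\le P_0\Big(\max_W\ell>u\Big)\le\frac{\E_0H^-}{\eta-o(1)}+o(\omega_T).
\]
Now use \eqref{area}, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Poisson approximation}\label{sec:poisson}

Take $b,B$ from Lemma \ref{lem:reduce}. Choose $S_0=[-B',-b']\cup[b',B']$ with $0<b'<1<B'$, such that $W(T,S_0)$ always contains $\{a\in\mathcal A:t\in T\}$. Divide $\T$ into equal arcs of length between $L^5/n$ and $2L^5/n$. Cut a \emph{short arc} of length $3L^4/n$ from the end of each, and denote the remaining arcs by $T_i$. Their $L^4/n$-neighbourhoods $T_i^*$ are disjoint.

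The short arcs have total $G$-measure $O(1/L)$. By Lemma \ref{lem:arc}, the probability that $\ell$ exceeds $u_n+o(1)$ on $W(T,S_0)$ for some short arc $T$ is $O(\lambda_n/L)$.

For the other arcs, put
\[
\ell_i(a)=\sum_{j:\,X_j\in T_i^*}q_a(X_j,\Theta_j),\qquad M_i=\max_{W(T_i,S_0)}\ell_i .
\]
Let $a\in W(T_i,S_0)$. Outside $T_i^*$ we have $\rho_a\le CL^{-3}$, and $n\E[\rho_a(X)^2;X\notin T_i^*]\le CL^{-2}$. By \eqref{basic} and \eqref{means}, $\ell(a)-\ell_i(a)$ is then a sum of i.i.d.\ terms bounded by $CL^{-3}$, whose total mean and variance are $O(L^{-2})$. Its gradient is $O(n^2)$. Bernstein's inequality on a grid of polynomial size gives
\begin{equation}\label{trunc}
P_0\Big(\max_i\max_{W(T_i,S_0)}|\ell-\ell_i|>L^{-1/4}\Big)\le\exp(-cL^{3/2}).
\end{equation}
A shift of $u$ by $o(1)$ multiplies $\omega_T$ by $1+o(1)$. Hence Lemma \ref{lem:arc} yields $P_0(M_i>u_n)\sim\lambda_nG(T_i)$, uniformly in $i$.

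Fix $p$ and distinct indices $i_1,\dots,i_p$. Given the numbers of covariates in $T_{i_1}^*,\dots,T_{i_p}^*$, the samples in these arcs are independent, and the law of each depends only on its own size. For counts not exceeding $L^6$, the multinomial probabilities equal $1+O(L^{12}/n)$ times those of independent Poisson variables with means $nG(T_{i_l}^*)$. Larger counts have probability $O(e^{-L^2})$ under both laws. Applying this jointly and to each arc separately gives, uniformly in the indices,
\begin{equation}\label{factor}
P_0(M_{i_1}>u_n,\dots,M_{i_p}>u_n)\sim\prod_{l=1}^p\lambda_nG(T_{i_l}).
\end{equation}

It suffices to prove \eqref{tail} along subsequences on which $\lambda_n\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, then by \eqref{factor} the factorial moments of $\#\{i:M_i>u_n\}$ converge to those of the Poisson law with mean $\lambda$. If $\lambda=0$, the first two Bonferroni inequalities give $P_0(\max_iM_i>u_n)\sim\lambda_n$. In both cases,
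\[
P_0\Big(\max_iM_i>u_n\Big)\sim1-e^{-\lambda_n},
\]
and this remains true if $u_n$ is shifted by $o(1)$. Lemma \ref{lem:reduce}, the bound for the short arcs and \eqref{trunc} transfer it to $\Lambda_n/2$. Here we use that $\lambda_n\ge L^{-C}$, so that all exceptional probabilities are $o(\lambda_n)$. The case $\lambda=\infty$ follows by monotonicity in $u_n$. Finally, $u_n=c_n+x$ gives $\lambda_n=e^{-x}$, which is the Gumbel limit. \qed

\section{Proof of Theorem \ref{thm2}}\label{app:2}

By Theorem \ref{thm1}, \eqref{cross} and Lemma \ref{lem:reduce} with its proof, the supremum of $\LL$ can be restricted to $\{\delta'\le\bar\delta,\ a\in\mathcal A\}$ with probability tending to one. This set is compact and $\LL$ is continuous on it, so a maximizer exists.

Let $M_i^+$ and $M_i^-$ be the maxima of $\ell_i$ over the parts of $W(T_i,S_0)$ where $h>0$ and $h<0$. Apply Lemma \ref{lem:arc} and \eqref{trunc} to $S_0$ and to its two halves. For fixed $x$, this gives
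\[
P_0(M_i^\pm>c_n+x)\sim\tfrac12e^{-x}G(T_i),\qquad P_0\big(\min(M_i^+,M_i^-)>c_n+x\big)=o(G(T_i)).
\]
So, with probability tending to one, no arc has two exceedances of $c_n+x$. The argument for \eqref{factor} also applies when each $M_i-c_n$ is restricted to a given interval and the sign at which $M_i$ is attained is prescribed. By the method of factorial moments, the points $(M_i^\pm-c_n,t_{T_i},\pm1)$ converge in law, on every set $(x,\infty]\times\T\times\{-1,1\}$, to a Poisson process with intensity $\frac12e^{-y}g(t)\,dy\,dt$ for each sign.

The highest point of this process is almost surely unique, and it has the law of $(\mathcal G,X,\Sigma)$. By Lemma \ref{lem:reduce}, \eqref{trunc} and the bound for the short arcs, both $\Lambda_n/2$ and $\ell(\widehat a)$ equal $\max_iM_i+o_P(1)$. With probability tending to one, $\widehat a$ therefore has the arc and the sign of the highest point. This proves the joint limit.

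Now let $S$ be $S_0$ without small open neighbourhoods of $1$ and $-1$. Then $N_S=0$. By Lemma \ref{lem:arc}, for each fixed $x$, the probability that $\ell$ exceeds $c_n+x$ on $\bigcup_iW(T_i,S)$ tends to zero. Since $\ell(\widehat a)-c_n$ is tight and $g$ is uniformly continuous, $Kng(\widehat t\,)|\widehat h|/L\to1$ in probability. It remains to note that $h\sim1-r$ as $h\to0$. \qed

\section{Proof of Theorem \ref{thm3}}\label{app:3}

Put $\Phi_z=\Phi(z\sqrt{K/V})$. For $a\in\mathcal A$, let $A_a$ be the arc $\{x:|x-t|\le L^4/n\}$. Let $\widetilde P_a$ be the law of the sample when $\phi_a$ is replaced by $0$ outside $A_a$. Then
\[
\widetilde\ell(a)=\log\frac{d\widetilde P_a}{dP_0}=\sum_{j:\,X_j\in A_a}q_a(X_j,\Theta_j).
\]
By \eqref{basic} and \eqref{means}, the variable $\ell(a)-\widetilde\ell(a)=\log(dP_a/d\widetilde P_a)$ has mean and variance $O(L^{-2})$ under $P_a$. Pinsker's inequality, Lyapunov's central limit theorem and \eqref{mom} give, uniformly in $a\in\mathcal A$,
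\begin{equation}\label{clt}
\|P_a-\widetilde P_a\|_{TV}\to0,\qquad \frac{\widetilde\ell(a)-D(a)}{\sqrt{VD(a)/K}}\stackrel{d}{\longrightarrow}N(0,1)\quad\text{under }\widetilde P_a .
\end{equation}

\emph{Lower bound for the power of $\varphi_n^*$.} Take any sequence $a=a_n\in\mathcal K_n(z)$. Since $|\E_aY_1|\le\delta$, the variable $\I(\widetilde\delta)$ is bounded in probability. Suppose first that $|h|>BL/n$, with $B$ large. Lemma \ref{lem:global} and \eqref{var} give $\Lambda_n/2\ge cn|h|-CL\ge2L$ with probability tending to one, so the power tends to one.

Passing to subsequences, it remains to treat $|h|\le BL/n$. Since $D(a)\le Cn|h|$, we have $a\in\mathcal A$ for some $b$. Now $\widetilde\delta\to\delta$ in probability, so the right side of \eqref{test} is $c_n+x_\alpha+o_P(1)$. By \eqref{mom}, $P_a(\ell(a)\le CL)\to1$. This has two consequences.

First, a maximizer of $\LL(\mu,\delta',0)$ has log-likelihood at least $\LL(0,\delta,0)\ge\LL(0,\delta,a)-CL$. By Lemma \ref{lem:global} and \eqref{basic}, it lies within $C\sqrt{L/n}$ of $(0,\delta)$, so \eqref{cross} applies to it. Second, $P_a(E)\le n^CP_0(E)+o(1)$ uniformly over events $E$, so the event in \eqref{trunc} has $P_a$-probability $o(1)$. It follows that, under $P_a$,
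\[
\tfrac12\Lambda_n\ge\max\Big(\widetilde\ell(a),\ \max_iM_i\Big)-o_P(1).
\]

Fix $x>x_\alpha$. Let $F$ be the event that $M_i\le c_n+x$ for all $i$ with $T_i^*\cap A_a=\emptyset$; this omits at most two indices. Since $L-c_n\to\infty$,
\[
\E_a(1-\varphi_n^*)\le\widetilde P_a\big(\widetilde\ell(a)\le L,\ F\big)+o(1).
\]
Condition on the observations with covariates in $A_a$. They determine $\widetilde\ell(a)$, and their number $n_0$ is at most $L^6$ with probability tending to one. Under $\widetilde P_a$, the other $n-n_0$ observations follow the null model, with covariate density proportional to $g$ outside $A_a$. The comparison with Poisson counts that led to \eqref{factor} is unchanged, uniformly in $n_0\le L^6$. Hence the conditional probability of $F$ tends to $\exp(-e^{-x})$.

The function $D\mapsto(D-L)/\sqrt D$ is increasing, so \eqref{clt} gives $\limsup\widetilde P_a(\widetilde\ell(a)\le L)\le1-\Phi_z$. Letting $x\downarrow x_\alpha$, we obtain
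\[
\liminf\E_a\varphi_n^*\ge1-(1-\alpha)(1-\Phi_z)=\Pi(z).
\]

\emph{Upper bound for all tests.} By \eqref{mom} and continuity, we can choose $a_1,\dots,a_N\in\mathcal A$ with $N\ge n/L^4$, with disjoint arcs $A_{a_i}$, and with $D(a_i)=L+z\sqrt L$. Put
\[
Z_n=\frac1N\sum_{i=1}^Ne^{\widetilde\ell(a_i)}\,\mathbf 1\big\{\widetilde\ell(a_i)\le L-5\log L\big\}.
\]
By \eqref{clt}, $\E_0Z_n\to1-\Phi_z$. Given the covariates, the summands are independent under $P_0$. Each is at most $n/L^5$ and has conditional mean at most one. The conditional variance of $Z_n$ is therefore at most $n/(NL^5)\le1/L$.

Changing one covariate affects at most two of the conditional means, so it changes $\E_0(Z_n\mid X_1,\dots,X_n)$ by at most $2/N$. By the Efron--Stein inequality, this conditional expectation has variance at most $2n/N^2\to0$. Thus $Z_n\to1-\Phi_z$ in $L^2(P_0)$. For any tests with $\limsup\E_0\varphi_n\le\alpha$, \eqref{clt} now gives
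\[
\frac1N\sum_{i=1}^N\E_{a_i}(1-\varphi_n)\ge\E_0\big[(1-\varphi_n)Z_n\big]-o(1)\ge(1-\alpha)(1-\Phi_z)-o(1).
\]
Since all $a_i$ belong to $\mathcal K_n(z)$, this proves the upper bound. It applies in particular to $\varphi_n^*$, which completes the proof. \qed

\end{document}
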